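# Dual-Domain Expurgated Error Exponents for Source Coding with Side Information by Greedy Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabirnia, Joudeh and Guillén i Fàbregas obtained dual-domain error exponents for coding a finite-alphabet memoryless source with decoder side information, under a memoryless and possibly mismatched decoding metric. Their proof expurgates random codes repeatedly, and it treats standard and type-by-type codes separately. We give a shorter proof of both of their theorems. The expurgated bound follows from an elementary induction in which each source sequence is placed in its least loaded bin. The type-by-type bound then follows by changing the metric and appending the type to the bin index. The underlying non-asymptotic bounds allow memory, and the bound for standard codes no longer has a prefactor depending on the alphabet size. For metrics that are positive on the support of the joint distribution, we also give a short proof that the type-by-type exponent equals that of Csiszár and Körner.

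## I. Introduction

Let $(\boldsymbol X,\boldsymbol Y)$ consist of $n$ independent draws from a distribution $P_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. In source coding with decoder side information [1], an encoder $\phi$ sorts the sequences of $\mathcal X^n$ into $M$ bins and reports the bin of $\boldsymbol X$. A decoder that knows $\boldsymbol Y$ must then identify $\boldsymbol X$. A sequence of codes with $M\le e^{nR}$ *achieves the exponent $E$ at rate $R$* if its error probabilities satisfy
$$\liminf_{n\to\infty}-\frac1n\log p_e\ge E .$$
By drawing the bins at random, Gallager [2] showed that maximum a posteriori decoding achieves the random-coding exponent
$$E_{\rm r}(R)=\max_{0\le\rho\le1}\ \rho R-\log\sum_y\Big(\sum_x P_{XY}(x,y)^{\frac1{1+\rho}}\Big)^{1+\rho}.$$
A maximization over parameters such as this is called a *dual-domain* expression. A minimization over distributions is called a *primal-domain* expression.

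### A. Expurgated exponent

At high rates, the random-coding exponent can be improved. Csiszár and Körner [3] obtained the expurgated exponent by splitting each type class with a graph decomposition lemma based on work of Lovász [4]. Ahlswede and Dueck [5] obtained it by covering each type class with permuted copies of a good channel code. Both arguments count joint types and lead to primal-domain expressions.

Dabirnia, Joudeh and Guillén i Fàbregas [6] (see also [7]) gave a direct dual-domain derivation, which is the closest earlier work and the only such derivation known to us. Following Gallager's method for channels [8], they apply Markov's inequality to a fractional power of the error probability of each sequence under random binning. This yields a code that is good for half of the sequences. A source code cannot discard the other half, so the step is repeated with fresh bins for about $n\log_2|\mathcal X|$ rounds, and the partial codes are merged.

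### B. Mismatched Decoding

As in [6], the decoder uses a fixed metric $q\ge0$, which may be unrelated to $P_{XY}$ (see [9] for background):
$$\psi(m,\boldsymbol y)=\operatorname*{arg\,max}_{\boldsymbol x:\ \phi(\boldsymbol x)=m}q(\boldsymbol x,\boldsymbol y).\tag{1}$$
The metric is *memoryless* if $q(\boldsymbol x,\boldsymbol y)=\prod_i q(x_i,y_i)$. For any binning $f$ and any metric $h$, put
$$\varepsilon(f,h)=\mathbb P\big[\exists\,\bar{\boldsymbol x}\ne\boldsymbol X:\ f(\bar{\boldsymbol x})=f(\boldsymbol X),\ h(\bar{\boldsymbol x},\boldsymbol Y)\ge h(\boldsymbol X,\boldsymbol Y)\big].\tag{2}$$
However ties are broken, the decoder (1) satisfies $p_e\le\varepsilon(\phi,q)$.

For a memoryless metric, the exponents of Csiszár and Körner, in the form given in [6], are
$$E^{\rm ck}_{q,\rm r}(R)=\min_{V\in\mathcal T}\ D(V_{\tilde X\tilde Y}\|P_{XY})+\big|R-H(\hat X|\tilde Y)\big|^+,\tag{3}$$
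$$E^{\rm ck}_{q,\rm ex}(R)=\min_{V\in\mathcal T:\ H(\hat X|\tilde X)\ge R}\ D(V_{\tilde X\tilde Y}\|P_{XY})+R-H(\hat X|\tilde X,\tilde Y).\tag{4}$$
Here $\mathcal T$ is the set of laws $V$ of $(\hat X,\tilde X,\tilde Y)$ on $\mathcal X\times\mathcal X\times\mathcal Y$ with $V_{\hat X}=V_{\tilde X}$ and $\mathbb E[\log q(\hat X,\tilde Y)]\ge\mathbb E[\log q(\tilde X,\tilde Y)]$.

### C. Contribution

The exponents stated in Section II are those of [6]. The contribution of this paper is a simpler proof.

- In Section III, we replace iterated expurgation by one deterministic induction (Lemma 1). It uses two averaging steps and the inequality $\sum_i t_i^\rho\le(\sum_i t_i)^\rho$ for $t_i\ge0$, $\rho\ge1$. The expurgated bound then needs no random ensemble, fractional moments, rounds or type counting. For the random-coding bound we keep Gallager's argument.
- In Sections V and VI, we deduce both theorems from the same non-asymptotic bound. Type-by-type codes need no separate construction or error analysis.
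- In Section VII, for metrics positive on the support of $P_{XY}$, we obtain the equivalence with (3) and (4) from one minimax exchange each. The proof in [6] passes through dual formulas for constant-composition channel codes, such as those of [10]. The two theorems do not depend on this section.

Lemma 1 has clear antecedents in combinatorics. It is a summed, and therefore weaker, form of a matrix partition lemma of Ball, published in [11], extended by Alon [12], and used for majority colourings of digraphs in [13] (see also [14]). The usual proof of Ball's lemma combines a Perron–Frobenius eigenvector with Lovász's device of moving a vertex to its least loaded class. Our observation is that the summed form suffices for the coding problem and needs no eigenvector. Its proof is a weighted version of the induction by which de Bruijn and Erdős [15] colour a digraph of out-degree at most $d$ with $2d+1$ colours. None of these results is invoked below.

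### D. Notation

Sequences are written in bold, and $[L]=\{1,\dots,L\}$. The set of types of sequences in $\mathcal X^n$ is $\mathcal P_n(\mathcal X)$; it has at most $(n+1)^{|\mathcal X|}$ elements. Logarithms are natural, $|t|^+=\max\{t,0\}$, and a minimum over the empty set is $+\infty$.

Terms carrying a factor $P_{XY}(x,y)=0$ are omitted from sums. A ratio with zero denominator is $+\infty$, and $t^0=1$ for all $t\in[0,\infty]$. We call a metric $h\ge0$ *admissible* if $h(\boldsymbol X,\boldsymbol Y)>0$ with probability one. In the memoryless case, this means that $h(x,y)>0$ whenever $P_{XY}(x,y)>0$.

## II. Main Results

Throughout this section the alphabets are finite, and both the source and the metric $q\ge0$ are memoryless.

### A. Standard Block Coding

**Definition 1.** A *standard block code* with $M$ codewords is any map $\phi:\mathcal X^n\to[M]$.

**Theorem 1** ([6, Theorem 1]). *For all $P_{XY}$, $q$ and $R>0$, there is a sequence of standard block codes that, with the decoder (1), achieves the exponent $\max\{E_{q,\rm r}(R),E_{q,\rm ex}(R)\}$ at rate $R$, where*
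$$E_{q,\rm r}(R)=\sup_{0\le\rho\le1,\ s\ge0}\ \rho R-\log\sum_{x,y}P_{XY}(x,y)\Bigg(\sum_{\bar x}\bigg(\frac{q(\bar x,y)}{q(x,y)}\bigg)^{s}\Bigg)^{\rho},\tag{5}$$
$$E_{q,\rm ex}(R)=\sup_{\rho\ge1,\ s\ge0}\ \rho R-\log\sum_x\Bigg(\sum_{\bar x}\bigg(\sum_yP_{XY}(x,y)\bigg(\frac{q(\bar x,y)}{q(x,y)}\bigg)^{s}\bigg)^{\frac1\rho}\Bigg)^{\rho}.\tag{6}$$

*Proof.* Section III-A derives a bound for each block length (Lemma 2), and Section V evaluates its exponent. ∎

### B. Type-by-Type Coding

**Definition 2.** A *type-by-type code* gives each type its own set of $L$ codewords, with the same $L$ for all types. Equivalently, it is a map
$$\phi(\boldsymbol x)=\big(\text{type of }\boldsymbol x,\ f(\boldsymbol x)\big),\qquad f:\mathcal X^n\to[L],$$
with $M=L\,|\mathcal P_n(\mathcal X)|$ codewords. For such a code, the decoder (1) compares only sequences of the same type.

**Theorem 2** ([6, Theorem 2]). *For all $P_{XY}$, $q$ and $R>0$, there is a sequence of type-by-type codes that, with the decoder (1), achieves the exponent $\max\{E^{\rm tt}_{q,\rm r}(R),E^{\rm tt}_{q,\rm ex}(R)\}$ at rate $R$, where*
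$$E^{\rm tt}_{q,\rm r}(R)=\sup_{0\le\rho\le1,\ s\ge0,\ a}\ \rho R-\log\sum_{x,y}P_{XY}(x,y)\Bigg(\sum_{\bar x}\frac{e^{a(\bar x)}}{e^{a(x)}}\bigg(\frac{q(\bar x,y)}{q(x,y)}\bigg)^{s}\Bigg)^{\rho},\tag{7}$$
$$E^{\rm tt}_{q,\rm ex}(R)=\sup_{\rho\ge1,\ s\ge0,\ a}\ \rho R-\log\sum_x\Bigg(\sum_{\bar x}\bigg(\sum_yP_{XY}(x,y)\frac{e^{a(\bar x)}}{e^{a(x)}}\bigg(\frac{q(\bar x,y)}{q(x,y)}\bigg)^{s}\bigg)^{\frac1\rho}\Bigg)^{\rho},\tag{8}$$
*and $a$ ranges over all functions $\mathcal X\to\mathbb R$.*

*Proof.* Section III-B reduces type-by-type coding to standard coding (Lemma 3), and Section VI evaluates the resulting exponent. ∎

The next result identifies these exponents with the primal-domain ones.

**Proposition 1** (Primal-dual equivalence, [6, Proposition 1]). *If $q$ is admissible, then $E^{\rm tt}_{q,\rm r}(R)=E^{\rm ck}_{q,\rm r}(R)$ and $E^{\rm tt}_{q,\rm ex}(R)=E^{\rm ck}_{q,\rm ex}(R)$ for all $R>0$.*

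*Proof.* See Section VII. ∎

## III. Greedy Binning Method

The union bound charges a cost to each ordered pair of sequences that share a bin. We keep the total cost small by inserting the sequences one at a time. A new sequence contributes both its own errors (a row of the cost matrix) and the errors it causes for others (a column), whereas (6) and (8) involve only row sums. We therefore insert last a sequence whose column sum does not exceed its row sum.

**Lemma 1.** *Let $\mathcal S$ be a finite set, $u:\mathcal S\times\mathcal S\to[0,\infty)$, $L\ge1$ an integer, and $\rho\ge1$. There is a map $f:\mathcal S\to[L]$ such that*
$$\sum_{\substack{(x,\bar x):\ x\ne\bar x\\ f(x)=f(\bar x)}}u(x,\bar x)^\rho\ \le\ \sum_{x\in\mathcal S}\bigg(\frac2L\sum_{\bar x\in\mathcal S}u(x,\bar x)\bigg)^{\rho}.\tag{9}$$

*Proof.* We use induction on $|\mathcal S|$, the empty set being trivial. The row sums and the column sums of $u$ have the same total, so some $z\in\mathcal S$ satisfies
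$$\sum_{x\in\mathcal S}u(x,z)\le\sum_{x\in\mathcal S}u(z,x)=:r .$$
Define $f$ on $\mathcal S\setminus\{z\}$ by the induction hypothesis. The loads
$$c_m=\sum_{x\ne z:\ f(x)=m}\big(u(z,x)+u(x,z)\big),\qquad m\in[L],$$
add up to at most $2r$. Choose $m$ with $c_m\le2r/L$ and set $f(z)=m$. Since $\rho\ge1$, the left side of (9) increases by
$$\sum_{x\ne z:\ f(x)=m}\big(u(z,x)^\rho+u(x,z)^\rho\big)\le c_m^\rho\le(2r/L)^\rho .$$
The right side gains the term $(2r/L)^\rho$ for $x=z$, and its other terms do not decrease. ∎

### A. Standard Block Coding

In the rest of this section, $(\boldsymbol X,\boldsymbol Y)$ may have any joint law, with $\boldsymbol X$ in the finite set $\mathcal X^n$ and $\boldsymbol Y$ in any measurable space. Metrics are measurable but need not be memoryless.

Fix an admissible metric $h$ and an integer $L\ge1$, and let
$$w(\boldsymbol x,\bar{\boldsymbol x})=\mathbb E\bigg[\mathbb 1[\boldsymbol X=\boldsymbol x]\,\frac{h(\bar{\boldsymbol x},\boldsymbol Y)}{h(\boldsymbol X,\boldsymbol Y)}\bigg].$$
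The ratio is at least $1$ whenever $h(\bar{\boldsymbol x},\boldsymbol Y)\ge h(\boldsymbol X,\boldsymbol Y)$. By the union bound, every $f:\mathcal X^n\to[L]$ therefore satisfies
$$\varepsilon(f,h)\le\sum_{\substack{(\boldsymbol x,\bar{\boldsymbol x}):\ \boldsymbol x\ne\bar{\boldsymbol x}\\ f(\boldsymbol x)=f(\bar{\boldsymbol x})}}w(\boldsymbol x,\bar{\boldsymbol x}).$$
Lemma 1 with $u=w^{1/\rho}$ now gives (10) below. (If some value of $w$ is infinite, (10) is trivial.)

For $0\le\rho\le1$ we follow Gallager [2] and draw the values of $f$ independently and uniformly from $[L]$. Given $(\boldsymbol X,\boldsymbol Y)$, each $\bar{\boldsymbol x}\ne\boldsymbol X$ shares the bin of $\boldsymbol X$ with probability $1/L$. The event in (2) thus has conditional probability at most
$$\min\{1,t\}\le t^\rho,\qquad\text{where}\quad t=\frac1L\sum_{\bar{\boldsymbol x}}\frac{h(\bar{\boldsymbol x},\boldsymbol Y)}{h(\boldsymbol X,\boldsymbol Y)} .$$
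Taking expectations bounds the average of $\varepsilon(f,h)$ over $f$, and hence its minimum. This gives (11). We record the two bounds.

**Lemma 2.** *For every admissible metric $h$ and every integer $L\ge1$,*
$$\min_{f:\mathcal X^n\to[L]}\varepsilon(f,h)\le\Big(\frac2L\Big)^{\rho}\sum_{\boldsymbol x}\bigg(\sum_{\bar{\boldsymbol x}}w(\boldsymbol x,\bar{\boldsymbol x})^{\frac1\rho}\bigg)^{\rho}\qquad(\rho\ge1),\tag{10}$$
$$\min_{f:\mathcal X^n\to[L]}\varepsilon(f,h)\le\Big(\frac1L\Big)^{\rho}\,\mathbb E\Bigg[\bigg(\sum_{\bar{\boldsymbol x}}\frac{h(\bar{\boldsymbol x},\boldsymbol Y)}{h(\boldsymbol X,\boldsymbol Y)}\bigg)^{\rho}\Bigg]\qquad(0\le\rho\le1).\tag{11}$$

### B. Type-by-Type Coding

Let $s\ge0$, let the real function $a(\boldsymbol x)$ depend only on the type of $\boldsymbol x$, and set
$$h(\boldsymbol x,\boldsymbol y)=e^{a(\boldsymbol x)}q(\boldsymbol x,\boldsymbol y)^s.\tag{12}$$
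The factor $e^{a}$ cancels between sequences of the same type. In [6] this fact is used inside the error analysis. Here it gives a reduction.

Let $\phi(\boldsymbol x)=(\text{type of }\boldsymbol x,f(\boldsymbol x))$, and suppose that $\phi(\bar{\boldsymbol x})=\phi(\boldsymbol x)$ and $q(\bar{\boldsymbol x},\boldsymbol y)\ge q(\boldsymbol x,\boldsymbol y)$. Then $f(\bar{\boldsymbol x})=f(\boldsymbol x)$ and $a(\bar{\boldsymbol x})=a(\boldsymbol x)$, so $h(\bar{\boldsymbol x},\boldsymbol y)\ge h(\boldsymbol x,\boldsymbol y)$. The event defining $\varepsilon(\phi,q)$ is therefore contained in the event defining $\varepsilon(f,h)$, which proves the following.

**Lemma 3.** *For $h$ as in (12) and every $f:\mathcal X^n\to[L]$, the type-by-type code $\phi(\boldsymbol x)=(\text{type of }\boldsymbol x,f(\boldsymbol x))$ satisfies $\varepsilon(\phi,q)\le\varepsilon(f,h)$.*

The metric $h$ serves only to design the bins. The decoder still uses $q$.

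## IV. Conclusions

Both achievability theorems of [6] follow from a greedy induction, Gallager's random-binning estimate and a change of metric. The finite-length bounds also improve. For standard codes, [6] has the prefactors $(2k/M)^\rho$ and $2(k/M)^\rho$ with $k=n\log_2|\mathcal X|$. Lemma 2 with $h=q^s$ and $L=M$ gives the same bounds with prefactors $(2/M)^\rho$ and $M^{-\rho}$. Through Lemma 3, the factor $k$ disappears for type-by-type codes as well.

The intermediate lemmas of [6] also bound the error probability of each individual source sequence. Our induction controls only the overall error probability, which is the quantity that Theorems 1 and 2 concern.

## V. Proof of Theorem 1

For an admissible single-letter metric $h$, define
$$G_{\rm r}(\rho,h)=\sum_{x,y}P_{XY}(x,y)\bigg(\sum_{\bar x}\frac{h(\bar x,y)}{h(x,y)}\bigg)^{\rho},\qquad G_{\rm ex}(\rho,h)=\sum_x\bigg(\sum_{\bar x}w(x,\bar x)^{\frac1\rho}\bigg)^{\rho},$$
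where $w(x,\bar x)=\sum_yP_{XY}(x,y)\,h(\bar x,y)/h(x,y)$. Below, $G$ stands for either $G_{\rm r}$ with $0\le\rho\le1$ or $G_{\rm ex}$ with $\rho\ge1$.

When the source and $h$ are memoryless, each nested sum in (10) and (11) factors over the $n$ coordinates. In both cases, Lemma 2 gives
$$\min_{f:\mathcal X^n\to[L]}\varepsilon(f,h)\le(2/L)^\rho\,G(\rho,h)^n.\tag{13}$$

Let $L_n=\lfloor e^{nR}\rfloor$, and let $\phi_n$ minimize $\varepsilon(\phi,q)$ among standard codes with $L_n$ codewords. Fix $\rho$ and $s$ in (5) or (6), and put $h=q^s$. If $h$ is not admissible, the objective in (5) or (6) is $0$ (when $\rho=0$) or $-\infty$, and every sequence of codes achieves it. Otherwise, we have $\varepsilon(f,q)\le\varepsilon(f,h)$ for every $f$, because $t\mapsto t^s$ is nondecreasing. Since $\frac1n\log L_n\to R$, (13) yields
$$\liminf_{n\to\infty}-\frac1n\log\varepsilon(\phi_n,q)\ \ge\ \rho R-\log G(\rho,h).\tag{14}$$
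The right side is the objective in (5) or (6). The codes $\phi_n$ do not depend on $\rho$, $s$ or the choice of $G$, so they achieve both suprema. ∎

## VI. Proof of Theorem 2

Let $L_n=\lfloor e^{nR}/|\mathcal P_n(\mathcal X)|\rfloor$. As $R>0$ and the number of types is polynomial in $n$, we have $L_n\ge1$ for large $n$, and $\frac1n\log L_n\to R$. Let $\phi_n$ minimize $\varepsilon(\phi,q)$ among type-by-type codes with $L_n$ codewords per type.

Fix $\rho$, $s$ and $a$ in (7) or (8), and put $h(x,y)=e^{a(x)}q(x,y)^s$. As in Section V, we may assume that $h$ is admissible. Its memoryless extension has the form (12) with $a(\boldsymbol x)=\sum_ia(x_i)$, which depends only on the type. Lemma 3 and (13) give
$$\varepsilon(\phi_n,q)\le(2/L_n)^\rho\,G(\rho,h)^n .$$
Hence (14) holds again, and its right side is now the objective in (7) or (8). Taking suprema completes the proof. ∎

## VII. Proof of Proposition 1: Primal-Dual Equivalence

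We use two standard facts. The first is a case of the minimax theorem [16]. Let $\mathcal K$ and $\Lambda$ be nonempty convex subsets of Euclidean spaces, with $\mathcal K$ compact. Let $F:\mathcal K\times\Lambda\to\mathbb R$ be continuous and convex in its first argument and affine in its second. Then $\min_{\mathcal K}\sup_\Lambda F=\sup_\Lambda\min_{\mathcal K}F$, where the common value may be $+\infty$.

The second follows from the non-negativity of divergence. For finitely many weights $b_i\ge0$, not all zero,
$$\min_Q\sum_iQ_i\log\frac{Q_i}{b_i}=-\log\sum_ib_i,\tag{15}$$
where $Q$ ranges over the distributions supported on $\{i:b_i>0\}$.

The suprema in (7) and (8) do not change if we require $s>0$ and $\rho>0$. Indeed, as either parameter decreases to $0$, the limit of the objective is at least its value at $0$.

Let $\mathcal K$ be the set of laws $V$ supported on
$$\{(\hat x,x,y):\ P_{XY}(x,y)>0,\ q(\hat x,y)>0\}.$$
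It is compact and convex, and it is nonempty because $q$ is admissible. Suppose that $V\in\mathcal T$ has $D(V_{\tilde X\tilde Y}\|P_{XY})<\infty$. Then $\mathbb E[\log q(\tilde X,\tilde Y)]$ is finite, hence so is $\mathbb E[\log q(\hat X,\tilde Y)]$, and thus $V\in\mathcal K$. We may therefore restrict (3) and (4) to $\mathcal K$. On $\mathcal K$, the divergence and the negative conditional entropies are continuous convex functions of $V$.

For $h=e^aq^s$ and $V\in\mathcal K$, put
$$\ell=\mathbb E\bigg[\log\frac{h(\tilde X,\tilde Y)}{h(\hat X,\tilde Y)}\bigg]=\mathbb E\big[a(\tilde X)-a(\hat X)\big]+s\,\mathbb E\bigg[\log\frac{q(\tilde X,\tilde Y)}{q(\hat X,\tilde Y)}\bigg].$$
This is linear in $V$ and linear in $(s,a)$. Its supremum over $s>0$ and $a$ is $0$ if $V\in\mathcal T$, and $+\infty$ otherwise.

*Random-coding exponent.* For $0<\rho\le1$, let
$$F=D(V_{\tilde X\tilde Y}\|P_{XY})+\rho\big(R-H(\hat X|\tilde Y)+\ell\big).$$
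Then $E^{\rm ck}_{q,\rm r}(R)=\min_{\mathcal K}\sup_{\rho,s,a}F$. The function $F$ is affine in $(\rho,\rho s,\rho a)$, which ranges over the convex set $(0,1]\times(0,\infty)\times\mathbb R^{\mathcal X}$. We may thus exchange the minimum and the supremum. Write
$$F=\rho R+\mathbb E\bigg[\log\frac{V_{\tilde X\tilde Y}(\tilde X,\tilde Y)\,h(\tilde X,\tilde Y)^\rho}{P_{XY}(\tilde X,\tilde Y)}\bigg]+\rho\,\mathbb E\bigg[\log\frac{V_{\hat X|\tilde Y}(\hat X|\tilde Y)}{h(\hat X,\tilde Y)}\bigg].$$
The laws $V_{\tilde X\tilde Y}$ and $V_{\hat X|\tilde Y}$ can be chosen separately, by taking $\hat X$ and $\tilde X$ conditionally independent given $\tilde Y$. By (15), minimizing over $V_{\hat X|\tilde Y}$ turns the last term into $-\rho\,\mathbb E[\log\sum_{\bar x}h(\bar x,\tilde Y)]$. Minimizing next over $V_{\tilde X\tilde Y}$ gives $\min_{\mathcal K}F=\rho R-\log G_{\rm r}(\rho,h)$. The supremum of this expression is (7).

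*Expurgated exponent.* For $\rho\ge1$, let
$$F=D(V_{\tilde X\tilde Y}\|P_{XY})+R-H(\hat X|\tilde X,\tilde Y)+(\rho-1)\big(R-H(\hat X|\tilde X)\big)+\ell .$$
Then $E^{\rm ck}_{q,\rm ex}(R)=\min_{\mathcal K}\sup_{\rho,s,a}F$. The function $F$ is convex in $V$ and affine in $(\rho,s,a)$, so we may again exchange the minimum and the supremum. Since $V_{\tilde X\tilde Y}V_{\hat X|\tilde X\tilde Y}=V_{\tilde X}V_{\hat X|\tilde X}V_{\tilde Y|\tilde X\hat X}$,
$$F=\rho R+\mathbb E\Bigg[\log\frac{V_{\tilde X}(\tilde X)\ V_{\hat X|\tilde X}(\hat X|\tilde X)^\rho\ V_{\tilde Y|\tilde X\hat X}(\tilde Y|\tilde X,\hat X)}{P_{XY}(\tilde X,\tilde Y)\,h(\hat X,\tilde Y)/h(\tilde X,\tilde Y)}\Bigg].$$
We apply (15) three times. Minimizing over $V_{\tilde Y|\tilde X\hat X}$ leaves
$$\rho R+\mathbb E\big[\log V_{\tilde X}(\tilde X)\big]+\rho\,\mathbb E\bigg[\log\frac{V_{\hat X|\tilde X}(\hat X|\tilde X)}{w(\tilde X,\hat X)^{1/\rho}}\bigg].$$
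Minimizing over $V_{\hat X|\tilde X}$ then leaves
$$\rho R+\mathbb E\Bigg[\log\frac{V_{\tilde X}(\tilde X)}{\big(\sum_{\bar x}w(\tilde X,\bar x)^{1/\rho}\big)^\rho}\Bigg].$$
Finally, minimizing over $V_{\tilde X}$ gives $\min_{\mathcal K}F=\rho R-\log G_{\rm ex}(\rho,h)$. The supremum of this expression is (8). ∎

## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, pp. 471–480, 1973.

[2] R. G. Gallager, "Source coding with side information and universal coding," MIT, Tech. Rep. LIDS-P-937, 1976, revised 1979.

[3] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, pp. 5–12, 1981.

[4] L. Lovász, "On decomposition of graphs," *Studia Sci. Math. Hungar.*, vol. 1, pp. 237–238, 1966.

[5] R. Ahlswede and G. Dueck, "Good codes can be produced by a few permutations," *IEEE Trans. Inf. Theory*, vol. 28, no. 3, pp. 430–443, 1982.

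[6] M. Dabirnia, H. Joudeh and A. Guillén i Fàbregas, "Dual domain expurgated error exponents for source coding with side information," arXiv:2508.03467, 2025. Journal version: *IEEE Trans. Inf. Theory*, vol. 72, no. 5, May 2026. Numbering and comparisons refer to the arXiv version.

[7] M. Dabirnia, H. Joudeh and A. Guillén i Fàbregas, "Dual-domain error exponent analysis for type-by-type source coding with side information," *IEEE Int. Symp. Inf. Theory*, 2026.

[8] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, no. 1, pp. 3–18, 1965.

[9] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, 2020.

[10] J. Scarlett, L. Peng, N. Merhav, A. Martinez and A. Guillén i Fàbregas, "Expurgated random-coding ensembles: Exponents, refinements, and connections," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, pp. 4449–4462, 2014.

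[11] J. Bourgain and L. Tzafriri, "Restricted invertibility of matrices and applications," in *Analysis at Urbana, Vol. II*, London Math. Soc. Lecture Note Ser. 138, Cambridge Univ. Press, 1989, pp. 61–107.

[12] N. Alon, "Splitting digraphs," *Combin. Probab. Comput.*, vol. 15, pp. 933–937, 2006.

[13] A. Girão, T. Kittipassorn and K. Popielarz, "Generalised majority colourings of digraphs," arXiv:1701.03780, 2017.

[14] F. Knox and R. Šámal, "Linear bound for majority colourings of digraphs," arXiv:1701.05715, 2017.

[15] N. G. de Bruijn and P. Erdős, "A colour problem for infinite graphs and a problem in the theory of relations," *Indag. Math.*, vol. 13, 1951.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
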